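# ON A SHORT PROOF OF THE SSOR CONDITION NUMBER ESTIMATES FOR ELLIPTIC DIFFERENCE EQUATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Axelsson showed that SSOR preconditioning reduces the condition number of a positive definite matrix to the order of its square root, provided that the triangular parts satisfy a certain inequality. The laborious step is to verify this inequality for elliptic difference equations. We do so by applying the Cauchy–Schwarz inequality once to each matrix row and once along each mesh line. The setting is the $(2n+1)$-point Dirichlet problem on a uniform, lexicographically ordered mesh, with bounded, uniformly positive diffusion coefficients. For a suitable relaxation parameter, the condition number is $O(h^{-1})$ if each coefficient is uniformly Lipschitz-continuous in its own direction. It is $O(h^{-3/2})$ if each has uniformly bounded variation in that direction. One argument gives both results, with explicit constants.

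## CONTENTS

1. INTRODUCTION
2. EARLIER PROOFS
3. PRECONDITIONING
4. THE ELLIPTIC DIFFERENCE PROBLEM
5. CONVERGENCE ACCELERATION
6. AN EXAMPLE

REFERENCES

## 1. INTRODUCTION

The cost of solving a sparse system $Au=f$ by preconditioned iteration is governed by the spectral condition number $\kappa(C^{-1}A)$, where $C$ is the preconditioning matrix. Let $A=D+L+U$ be Hermitian and positive definite, with (block-) diagonal part $D$ and strictly triangular parts $L$ and $U=L^*$. The symmetric successive over-relaxation (SSOR) method takes

$$
C=\frac{1}{2-\omega}\Big(\frac1\omega D+L\Big)\Big(\frac1\omega D\Big)^{-1}\Big(\frac1\omega D+U\Big),\qquad 0<\omega<2 .
$$

We write $X\le Y$ if $Y-X$ is positive semidefinite. The main result of Axelsson's report¹⁾ has three parts, which we prove in the following form.

**(A)** *Suppose that, for some $\nu_0>0$ and real $K$,*

$$
\text{(i)}\quad \nu_0D\le A,\qquad\qquad \text{(ii)}\quad LD^{-1}U-\tfrac14D\le KA .
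$$

*Then $A\le C\le\kappa_\omega A$, and hence $\kappa(C^{-1}A)\le\kappa_\omega$, where*

$$
\kappa_\omega=\frac{1+(2-\omega)^2/(4\omega\nu_0)+\omega K}{2-\omega}. \tag{1}
$$

*The minimizing parameter and the minimum are*

$$
\bar\omega=\frac{2}{1+\sqrt{2\nu_0(1+2K)}},\qquad \kappa_{\bar\omega}=\frac12+\sqrt{\frac{1+2K}{2\nu_0}} . \tag{2}
$$

*One may always take $\nu_0=1/\kappa(A)$, so that $\kappa_{\bar\omega}=O(\sqrt{\kappa(A)})$ for bounded $K$.*

**(B)** *Let $A$ be the $(2n+1)$-point matrix, defined in Section 4, of the Dirichlet problem for*

$$
-\sum_{i=1}^n\frac{\partial}{\partial x_i}\Big(a_i\frac{\partial u}{\partial x_i}\Big)+qu=f,\qquad 0<k\le a_i\le M,\quad 0\le q\le q_0, \tag{3}
$$

*in a bounded region. The mesh is uniform, of width $h$, the ordering is lexicographic, and $D=\operatorname{diag}(A)$. Then (i) holds with $\nu_0$ proportional to $h^2$. Further, for any fixed $\zeta>0$:*

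- *If each $a_i$ is uniformly Lipschitz-continuous in $x_i$, then (ii) holds with $K=O(1)$, and $\kappa_\omega=O(h^{-1})$ for $\omega=2/(1+\zeta h)$.*
- *If each $a_i$ has uniformly bounded variation in $x_i$, then (ii) holds with $K=O(h^{-1})$, and $\kappa_\omega=O(h^{-3/2})$ for $\omega=2/(1+\zeta h^{1/2})$.*

**(C)** *Under (i) and (ii), in exact arithmetic, $p\ge\frac12\sqrt{\kappa_\omega}\,\ln(2/\varepsilon)$ preconditioned Chebyshev or conjugate gradient steps reduce the energy norm of the error by a factor $\varepsilon\in(0,1)$. In the two cases of (B), this costs $O(h^{-n-1/2}\ln(2/\varepsilon))$ and $O(h^{-n-3/4}\ln(2/\varepsilon))$ operations, respectively.*

In Ref. 1, the first case of (B) assumes Lipschitz-continuous first derivatives. The second is treated separately, for piecewise constant coefficients in the plane. Both are included above.

The simplification offered here is the proof of (B), which is where the difficulty lies. Parts (A) and (C) already have proofs of a few lines. We include these in full and claim no new idea in them.

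## 2. EARLIER PROOFS

The SSOR method goes back to Sheldon²⁾ and was analysed by Habetler and Wachspress³⁾. The shortest route to (A) known to us is that of Samarskii⁴⁾ for the alternating-triangular method [see also Konovalov⁵⁾]. It divides the diagonal equally between the two triangular parts, so that $A=R+R^*$. Section 3 is this argument in SSOR notation.

The proof of (B) sketched in Ref. 1, and credited there to Dupont, applies Gerschgorin's theorem to $LD^{-1}U-\frac14D$. Its row sums are rational expressions in coefficients from several neighbouring equations. A Taylor expansion must show that their terms of order $1$ and $h$ cancel. Young⁶⁾ obtains a similar bound for twice differentiable coefficients. On this route, jumps need a second argument, and (i) needs a third.

Less smoothness suffices if $D$ is replaced by a recursively computed diagonal [cf. Dupont et al.⁷⁾ and Axelsson⁸⁾], but the preconditioner is then a different one. Axelsson and Barker⁹⁾ give a textbook account of both kinds of method.

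Closest to our proof is the modified alternating-triangular method of Kucherov and Nikolaev [see Samarskii and Nikolaev¹⁰⁾, Chapter 10, which we describe from memory]. From it we take the ideas of writing a row of $R$ as one-sided differences plus a remainder, and of estimating the remainder along mesh lines. That analysis uses the Cauchy–Schwarz inequality with free parameters, solves auxiliary three-point boundary value problems on the lines, and builds a new diagonal from their solutions.

Our observation is that for ordinary SSOR none of these constructions is needed. A row of $R$ has $2n+1$ terms, and the $2n+1$ summands of the diagonal entry serve as their Cauchy–Schwarz weights. The factor $D^{-1}$ then cancels exactly, and the coordinate directions separate. One elementary inequality on a line then gives (i) and both cases of (ii). We make no priority claim for the weaker smoothness assumptions that result.

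## 3. PRECONDITIONING

Put

$$
t=\frac1\omega-\frac12>0,\qquad R=\tfrac12D+U,\qquad G=R^*D^{-1}R .
$$

Then $A=R+R^*$ and $G=LD^{-1}U-\frac14D+\frac12A$. Condition (ii) therefore says that

$$
G\le\gamma A,\qquad \gamma=K+\tfrac12 . \tag{4}
$$

Here $\gamma>0$, since $R$ is non-singular. Multiplying out the definition of $C$ gives

$$
C=\frac1{2t}(tD+R)^*D^{-1}(tD+R)=\frac12\Big(A+tD+\frac1tG\Big). \tag{5}
$$

The second equality holds for every real $t\ne0$. With $-t$ in place of $t$, the middle expression is negative semidefinite. Thus $A\le tD+t^{-1}G$, which means $A\le C$.

Inserting (i) and (4) in (5), we get

$$
C\le\kappa_\omega A,\qquad \kappa_\omega=\frac12\Big(1+\frac t{\nu_0}+\frac\gamma t\Big). \tag{6}
$$

This is (1), since $t=(2-\omega)/(2\omega)$. The last two terms in parentheses have a fixed product, so their sum is least at $t=\sqrt{\gamma\nu_0}$. As $\omega=2/(1+2t)$, this gives (2).

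Finally, the blocks of $D$ are principal submatrices of $A$, so $D\le\lambda_{\max}(A)I\le\kappa(A)A$. This proves (A).

## 4. THE ELLIPTIC DIFFERENCE PROBLEM

Let $\Omega_h$ be the set of mesh points in the bounded region $\Omega\subset\mathbb R^n$, with $h\le1$. Mesh functions $v$ are extended by zero outside $\Omega_h$. An *edge* is a closed segment joining a point $x\in\Omega_h$ to a neighbour $x\pm he_i$. We take the coefficients to be given on a fixed axis-parallel cube, of side $s$, which contains all edges. A mesh line then carries at most $N=s/h$ edges and at most $N$ points of $\Omega_h$.

Give each edge $b$ of direction $e_i$ a weight $c_b$ between the infimum and the supremum of $a_i$ on $b$. This allows both the midpoint value and the harmonic mean that Ref. 1 uses across a jump. Write $c_i^\pm=c_i^\pm(x)$ for the weight of the edge from $x$ to $x\pm he_i$. The difference operator for (3), multiplied by $h^2$, is

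$$
(Av)(x)=d(x)v(x)-\sum_i\big[c_i^+v(x+he_i)+c_i^-v(x-he_i)\big],
$$

where

$$
d(x)=\sum_ic_i^++\sum_ic_i^-+h^2q\ \le\ d_0=2nM+q_0 . \tag{7}
$$

Let $\Delta_bv$ be the difference of $v$ across $b$. Collecting terms by edges, and edges by mesh lines $\ell$, we have

$$
(Av,v)=\sum_\ell E_\ell+h^2\sum_xq|v(x)|^2,\qquad E_\ell=\sum_{b\subset\ell}c_b|\Delta_bv|^2 . \tag{8}
$$

*Consider first a mesh line.* Since $v$ vanishes outside $\Omega_h$, its value at $x\in\ell\cap\Omega_h$ is a sum of at most $N$ differences along $\ell$. By the Cauchy–Schwarz inequality,

$$
|v(x)|^2\le\frac Nk\,E_\ell . \tag{9}
$$

Summing over the points of all lines of one direction gives $(Dv,v)\le(d_0N^2/k)(Av,v)$. Thus $A$ is positive definite, and (i) holds with

$$
\nu_0=\frac{k}{d_0s^2}\,h^2 . \tag{10}
$$

*Consider next a row of $R=\frac12D+U$.* The neighbours that follow $x$ in the ordering are the points $x+he_i$, so

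$$
(Rv)(x)=\sum_ic_i^+\big[v(x)-v(x+he_i)\big]+\sum_i\tfrac12(c_i^--c_i^+)\,v(x)+\tfrac12h^2q\,v(x).
$$

Apply the Cauchy–Schwarz inequality to these $2n+1$ terms, in the form

$$
\frac{|\sum z_j|^2}{\sum w_j}\le\sum\frac{|z_j|^2}{w_j},
$$

with the respective weights $c_i^+$, $c_i^-$ and $h^2q$. (The last term is omitted where $q=0$.) By (7), the weights add up to $d(x)$. Hence

$$
\frac{|(Rv)(x)|^2}{d(x)}\le\sum_ic_i^+|v(x)-v(x+he_i)|^2+\sum_i\frac{(c_i^+-c_i^-)^2}{4c_i^-}|v(x)|^2+\tfrac14h^2q|v(x)|^2 .
$$

Now sum over $x\in\Omega_h$. The left-hand side gives $(Gv,v)$. The first and last terms on the right give at most $(Av,v)$ by (8), since no edge occurs twice. In the middle term we use $c_i^-\ge k$ and (9), on the line through $x$ of direction $e_i$. It follows that

$$
G\le\Big(1+\frac{NJ}{4k^2}\Big)A,\qquad J=\max_i\ \max_{\ell\parallel e_i}\ \sum_{x\in\ell\cap\Omega_h}(c_i^+-c_i^-)^2 .
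$$

By (4), condition (ii) therefore holds, without any smoothness assumption, whenever

$$
K\ge\frac12+\frac{NJ}{4k^2}. \tag{11}
$$

It remains to bound $J$. Note that $|c_i^+-c_i^-|$ is at most the oscillation of $a_i$ on the segment from $x-he_i$ to $x+he_i$.

If each $a_i$ has Lipschitz constant $\Lambda$ in $x_i$, then $J\le N(2\Lambda h)^2$, and we may take

$$
K=\frac12+\Big(\frac{\Lambda s}{k}\Big)^2 . \tag{12}
$$

With $t=\zeta h/2$, Eqs. (6) and (10) give $\kappa_\omega=O(h^{-1})$.

If each $a_i$ has total variation at most $V$ on every line of direction $e_i$, then $\sum|c_i^+-c_i^-|\le2V$ along such a line, because each edge lies in at most two of the segments. Thus $J\le4V^2$, and we may take

$$
K=\frac12+\Big(\frac Vk\Big)^2\frac sh . \tag{13}
$$

With $t=\zeta h^{1/2}/2$, Eqs. (6) and (10) give $\kappa_\omega=O(h^{-3/2})$. This proves (B).

## 5. CONVERGENCE ACCELERATION

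The passage to (C) is classical. Write $\kappa=\kappa_\omega$ and $\|v\|_A=(Av,v)^{1/2}$. The matrix $C^{-1}A$ is self-adjoint in the corresponding inner product, and by (A) its spectrum lies in $[1/\kappa,1]$. If $\kappa=1$, then $C=A$ and one step suffices.

Otherwise, $p$ steps of Chebyshev acceleration multiply the error by $P_p(C^{-1}A)$, where

$$
P_p(\lambda)=T_p\Big(\frac{\kappa+1-2\kappa\lambda}{\kappa-1}\Big)\Big/\,T_p\Big(\frac{\kappa+1}{\kappa-1}\Big)
$$

and $T_p$ is the Chebyshev polynomial. On $[1/\kappa,1]$ the numerator has modulus at most $1$. The denominator equals $\frac12(z^p+z^{-p})$, where $z=(\sqrt\kappa+1)/(\sqrt\kappa-1)\ge e^{2/\sqrt\kappa}$. Hence

$$
\|u^p-u\|_A\le2e^{-2p/\sqrt\kappa}\,\|u^0-u\|_A . \tag{14}
$$

The $p$th conjugate gradient iterate minimizes the energy norm among all errors $P(C^{-1}A)(u^0-u)$ with $\deg P\le p$ and $P(0)=1$ [Hestenes and Stiefel¹¹⁾, applied to $C^{-1/2}AC^{-1/2}$]. It therefore satisfies (14) as well.

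A step of either method takes one product with $A$, two triangular solves and a fixed number of vector operations. For the matrices of Section 4 this is $O(h^{-n})$ work, which proves (C).

For comparison, symmetric Gaussian elimination for the five-point equations on an $m\times m$ mesh needs at least a constant times $m^3$ multiplications in every ordering, accidental cancellation being disregarded [Hoffman et al.¹²⁾]. For fixed $\varepsilon$, the counts in (C) are $O(m^{5/2})$ and $O(m^{11/4})$. On a square, the iteration is thus asymptotically faster than such elimination in both cases of (B).

## 6. AN EXAMPLE

A small example shows that the estimate sought by the row-sum method is more than the theorem needs. Take $n=1$, $\Omega=(-\frac12,\frac12)$, $q=0$ and $a(x)=1-\max(x,0)$ on $[-\frac34,\frac34]$. Use midpoint weights on the mesh $h\mathbb Z$, with $h\le\frac14$. The matrix $LD^{-1}U-\frac14D$ is diagonal, and its entry at $x=0$ is

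$$
\frac12-\frac14\Big(2-\frac h2\Big)=\frac h8 .
$$

Its largest eigenvalue is therefore not $O(h^2)$, as the row-sum method would require. Nevertheless, (12) gives (ii) with $K$ independent of $h$.
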